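# Generalization Analysis for Exactly Monotone Controllable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A controllable learner lets its user reweight $c$ task targets at test time. Existing generalization bounds do not guarantee that raising the weight of a target helps that target, and empirical risk minimization can do the opposite. We call a randomized learner *monotone* if, for every distribution, its expected test risks never move against a change of weights. For weighted losses of bounded range and compact convex sets of weights, we prove that every controllable learner can be made exactly monotone, whatever its hypothesis class. This costs $2\varepsilon$ in excess risk and $O(c^4\ln^4(3/\varepsilon)/\varepsilon^2)$ further examples. For a class of $N$ hypotheses, $\min\{c,\sqrt N\}/\varepsilon^2$ examples suffice, up to factors polylogarithmic in $N$, $c$ and $1/\varepsilon$.

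We then show that the approximate degree of Boolean functions gives lower bounds for this problem. For sparse recommendation under the weighted Hamming loss, normalized by its range, and for small $\varepsilon$, there are classes that require $\Omega(\sqrt N/\varepsilon^2)$ examples when $N\le c$. For each fixed $\delta>0$, there are also classes of size polynomial in $c$ that require $\Omega(c^{1-\delta}/\varepsilon^2)$ examples. Without monotonicity, $O(\ln c/\varepsilon^2)$ examples suffice for the same classes. The lower bounds need monotonicity to hold exactly.

## 1. Introduction

Controllable learning aims at a single trained system that can follow task requirements arriving after training. In recommendation, a requirement is often a vector of weights on several task targets. It reaches the model through an input embedding (Chang et al., 2023) or through a hypernetwork (Chen et al., 2023). A user who increases a weight expects the corresponding target not to get worse. Empirical work accordingly measures controllability by the rank correlation between a weight and the performance on its target (see the review in arXiv:2612.43053).

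Zhang, Zhang & Zhang (2025) began the generalization analysis of this setting. They asked how generalization relates to controllability, and how weakly it can depend on the number $c$ of task targets. Their bounds compare test and training risk under a given requirement. Controllability, however, concerns how the test risk *changes* with the requirement. This leads to two questions. 1) Can a learner guarantee, from finitely many examples, that its controls act in the right direction on the test distribution? 2) How many examples does this guarantee cost? *First*, uniform convergence does not settle the direction, because the effect of a control can be smaller than any estimation error. *Second*, the cost cannot be read off from the capacity of the class, since the guarantee links the learner's behavior under exponentially many requirements.

In this paper, we answer the first question positively, for weighted losses of bounded range and in expectation over the sample and the learner's randomness. We answer the second almost exactly in two regimes. The main contributions are:

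- We show that every controllable learner, including every embedding-based or hypernetwork-based one, can be made exactly monotone without retraining. The number of further examples does not depend on its class (Theorem 5.1).

- For $N$ hypotheses, we construct exactly monotone learners with excess risk $\varepsilon$ that use $c/\varepsilon^2$ and $\sqrt N/\varepsilon^2$ examples, up to polylogarithmic factors (Theorems 4.4 and 4.6).

- We show that, on certain sparse recommendation problems, an accurate and exactly monotone learner yields a low-degree approximation of a DNF formula. Consequently the bound $\sqrt N/\varepsilon^2$ is tight up to logarithms when $N\le c$, and the exponent of $c$ in $c/\varepsilon^2$ is optimal for classes of polynomial size (Theorem 5.3 and Corollary 5.4).

## 2. Related Work

**Theory of controllable and multi-objective learning.** Galanti & Wolf (2020) compare the approximation power of embeddings and hypernetworks. Zhang, Zhang & Zhang (2025) study both through Rademacher complexity. We adopt their setting and questions, but our proofs do not use their bounds. Súkeník & Lampert (2022) and Wegel et al. (2025) bound the excess risk uniformly over scalarizations. Such results imply monotonicity only up to the generalization error.

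**Monotone learning.** Bousquet et al. (2022) transform classification rules so that the expected risk never increases with the sample size. Our definition is modeled on theirs, with the task requirement in place of the sample size.

**Truthful mechanisms from samples.** Monotonicity in reported weights is the standard condition behind truthfulness (Myerson, 1981). The closest earlier result is that of Dughmi et al. (2017). They sample exactly from a Gibbs distribution over $N$ outcomes with unknown means, which gives a monotone rule. Their sample size is random and unbounded, and its expectation is polynomial in $N$. Our sample sizes are fixed in advance, and one of them is polylogarithmic in $N$. We use their idea of rejection sampling with coins. We also use the idea of Nissim et al. (2012) that a small, strictly truthful component can repair an approximately truthful rule. To our knowledge, neither our upper bounds nor the connection with approximate degree was known.

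## 3. Preliminaries

Write $[n]=\{1,\dots,n\}$. A dataset $D$ consists of $n$ independent examples $\xi=(x,y)$ from an unknown distribution $P$. Throughout, $0<\varepsilon\le1/2$, and implicit constants are absolute unless a subscript says otherwise.

### 3.1. Controllable Learning

Each hypothesis $f$ in a class $\mathcal F$ has a bounded loss vector $\ell(f,\xi)\in\mathbb R^c$, with one entry per task target. Its risk vector is $R(f)=\mathbb E\,\ell(f,\xi)$. A *task requirement* is a weight vector $z\in\mathcal Z\subset\mathbb R^c$, and it asks for a small value of $\langle z,R(f)\rangle$.

A *controllable learner* is a possibly randomized map $\mathcal A:(D,z)\mapsto f\in\mathcal F$. Its *response* is
$$\bar R(z)=\mathbb E\,R(\mathcal A(D,z))\in\mathbb R^c,$$
where the expectation is over $D$ and the randomness of $\mathcal A$.

### 3.2. Related Evaluation Metrics

**Definition 3.1.** The learner is **$\varepsilon$-accurate** if $\langle z,\bar R(z)\rangle\le\inf_{f\in\mathcal F}\langle z,R(f)\rangle+\varepsilon$ for every $P$ and every $z\in\mathcal Z$. It is **monotone** if
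$$\langle z-z',\bar R(z)-\bar R(z')\rangle\le0\qquad\text{for every }P\text{ and all }z,z'\in\mathcal Z.\tag{1}$$
It is **target-wise monotone** if (1) holds whenever $z$ and $z'$ differ in one coordinate.

Target-wise monotonicity says that increasing $z_j$ never increases $\bar R_j$. Condition (1), known in economics as the law of demand, also covers simultaneous changes, as on the simplex. Exact minimizers of the test risk satisfy it. Our main upper bounds establish the stronger property, and our lower bounds assume only the weaker one.

*Remark* 3.2. To see why (1) averages over the sample, take two hypotheses with risk difference $\mu\ne0$, and $\mathcal Z=[0,1]^2$. Suppose one trained model satisfies (1). Its probability of choosing the second hypothesis is then monotone along every direction in the half-plane $\langle\mu,\cdot\rangle>0$. Unless this probability is constant on the interior of $\mathcal Z$, it reveals the direction of $\mu$ with no estimation error at all.

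### 3.3. Related Complexity Measures

**Definition 3.3.** The **approximate degree** $\widetilde{\deg}(g)$ of $g:\{0,1\}^v\to\{0,1\}$ is the least degree of a real polynomial that is within $1/3$ of $g$ on $\{0,1\}^v$.

We use two published results.

- The OR of $v$ variables has approximate degree $\Omega(\sqrt v)$ (Nisan & Szegedy, 1994).
- For every $\delta>0$ there is a constant $q$ such that, for every $v$, some DNF formula of width at most $q$ on $v$ variables has approximate degree $\Omega_\delta(v^{1-\delta})$ (Sherstov, 2022).

## 4. General Bounds for Monotone Controllable Learning

We state our assumption and show that empirical risk minimization (ERM) is not monotone. We then give a criterion for exact monotonicity and derive two upper bounds from it. **Proofs not given in the text are in the appendix.**

**Assumption 4.1.** The set $\mathcal Z$ is compact and convex, and $|\langle z,\ell(f,\xi)-\ell(f',\xi)\rangle|\le1$ for all $z\in\mathcal Z$, all $f,f'\in\mathcal F$ and all $\xi$.

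The inequality only fixes the scale of the loss. Under it, ERM over $N$ hypotheses is $\varepsilon$-accurate with $O(\ln N/\varepsilon^2)$ examples, for any $c$. Its controls can nevertheless point the wrong way, by an amount of the same order as its generalization error.

**Proposition 4.2.** *There is a problem with two hypotheses and $\mathcal Z=[0,1]^2$ that satisfies Assumption 4.1 and has the following property. For every $n$, there are $P$ and $z_1$ such that raising $z_2$ from $0$ to $1$ increases the response $\bar R_2$ of ERM by at least $1/(100\sqrt n)$.*

Now let $\mathcal F=\{f^{(1)},\dots,f^{(N)}\}$ with $N\ge2$. Let $X(\xi)$ be the $N\times c$ matrix whose $h$-th row is $\ell(f^{(h)},\xi)-\ell(f^{(1)},\xi)$, and let $B=\mathbb EX(\xi)$. Then $X(\xi)z\in[-1,1]^N$, and $\theta=Bz$ lists the weighted risks up to a common shift. Define
$$\nu_h(\theta)=\frac1N\Big(1-\frac{\theta_h-\bar\theta}{4}\Big),\qquad\bar\theta=\frac1N\sum_h\theta_h.$$
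On $[-1,1]^N$ this is a probability vector with entries at least $1/(2N)$. It is affine, so drawing from $\nu(X(\xi)z)$ with a single example produces the law $\nu(Bz)$.

**Lemma 4.3.** *Let Assumption 4.1 hold and let $0<\beta<1$. Suppose that for every $P$ there is a polynomial map $Q:\mathbb R^N\to\mathbb R^N$, not depending on $z$, such that $\mathcal A(D,z)$ has law $(1-\beta)Q(Bz)+\beta\nu(Bz)$ for every $z\in\mathcal Z$, and*
$$\langle u,\nabla Q(\theta)u\rangle\le\frac{\beta}{8N}\qquad\text{for all }\theta\in B\mathcal Z\text{ and }\|u\|_\infty\le1.\tag{2}$$
*Then $\mathcal A$ is monotone.*

The demanding part of this criterion is that $z$ may affect the output law only through the mean $Bz$. For ERM, changing $z$ also changes the noise in the empirical risks, and this is the source of Proposition 4.2.

**Theorem 4.4.** *Let $|\mathcal F|=N\ge2$, let Assumption 4.1 hold, and put $L=\ln(Nc/\varepsilon)$. There is a monotone $\varepsilon$-accurate learner that uses*
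$$n=O\big((c+L)L^3/\varepsilon^2\big)$$
*examples.*

*Remark* 4.5. The learner first estimates the column space of $B$ without looking at $z$. Afterwards it sees $z$ only through coins whose biases are coordinates of $Bz$. An optimal design on the estimated subspace locates $Bz$ from few coins, as in misspecified linear bandits (Lattimore et al., 2020). Rejection sampling then removes nearly all of the estimation error from the output law.

The second bound does not involve $c$.

**Theorem 4.6.** *Let $|\mathcal F|=N\ge2$ and let Assumption 4.1 hold. There is a monotone $\varepsilon$-accurate learner that uses*
$$n=O\big(\sqrt N\,\ln^8(N/\varepsilon)/\varepsilon^2\big)$$
*examples.*

*Remark* 4.7. A procedure that observes nothing but coins for $N$ unrelated means needs $\Omega(N/\varepsilon^2)$ tosses to find a nearly best one (Mannor & Tsitsiklis, 2004). Theorem 4.6 evaluates every hypothesis on every example, yet its output law still depends on the means alone. It uses an unbiased estimator of a polynomial of degree about $\sqrt N/\varepsilon$. The main difficulty is to turn this estimator into a probability vector on *every* dataset without biasing it.

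## 5. Bounds for Typical Controllable Learning Methods

### 5.1. Embedding-based and Hypernetwork-based Methods

Both kinds of method train a family $z\mapsto f^z$, usually inside an infinite class. The next theorem treats the training procedure as a black box.

**Theorem 5.1.** *Let $\mathcal F$ be any class satisfying Assumption 4.1, and let $\mathcal A_0$ be an $\varepsilon_0$-accurate learner that uses $n_0$ examples. There is a monotone $(\varepsilon_0+2\varepsilon)$-accurate learner that uses*
$$n_0+O\big(c^4\ln^4(3/\varepsilon)/\varepsilon^2\big)$$
*examples. Its output is always $\mathcal A_0(D_0,z')$ for some $z'\in\mathcal Z$, where $D_0$ consists of the first $n_0$ examples.*

*Proof.* Give the span of $\mathcal Z$ the norm whose unit ball is $\operatorname{conv}(\mathcal Z\cup-\mathcal Z)$. By the volume argument, $\mathcal Z$ contains an $\varepsilon$-net of at most $(3/\varepsilon)^c$ points. Form the list of hypotheses $\mathcal A_0(D_0,z')$ for $z'$ in the net, repeating an entry if there is only one. Apply Theorem 4.4 to this list with fresh examples, so that $L=O(c\ln(3/\varepsilon))$.

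Inequality (1) holds conditionally on the list, and it survives averaging. If $z'$ is within $\varepsilon$ of $z$, Assumption 4.1 gives $|\langle z-z',R(f)-R(f')\rangle|\le\varepsilon$ for all $f,f'$. Hence $\mathcal A_0(D_0,z')$ has expected excess risk at most $\varepsilon_0+\varepsilon$ under $z$. Selection from the list adds at most $\varepsilon$. □

*Remark* 5.2. The trained embedding or hypernetwork is left unchanged. Held-out data are used only to replace the user's requirement by a random one before it enters the control function.

### 5.2. Lower Bounds for Sparse Recommendation

Consider multi-label classifiers $f:\mathcal X\to\{\pm1\}^c$ that recommend at most $q$ labels at each input. Take $\mathcal Z=[0,1]^c$ and the weighted Hamming loss with
$$\ell_j(f,(x,y))=\frac1{2q}\mathbf 1[f_j(x)\ne y_j].$$
Two such classifiers disagree on at most $2q$ labels, so Assumption 4.1 holds.

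Let $\mathcal S$ be a catalog of $N\ge2$ slates, each a $q$-element subset of $[c]$. Put $\mathcal X=\{\star\}\cup(\mathcal S\times[c])$. For $S\in\mathcal S$, the classifier $f^S$ recommends $S$ at the input $\star$, the single label $j$ at the input $(S,j)$, and nothing elsewhere. Define
$$\mathcal F_{\mathcal S}=\{f^S:S\in\mathcal S\},\qquad g_{\mathcal S}(z)=\bigvee_{S\in\mathcal S}\ \bigwedge_{j\in S}z_j\quad(z\in\{0,1\}^c).$$

**Theorem 5.3.** *Let $\varepsilon\le1/(8q)$. Every target-wise monotone $\varepsilon$-accurate learner for $\mathcal F_{\mathcal S}$ uses*
$$n\ge\frac{\widetilde{\deg}(g_{\mathcal S})-q-4}{700\,q^2\varepsilon^2}$$
*examples. This holds even if both properties are required only for $z\in\{0,1\}^c$.*

**Corollary 5.4.** *The following lower bounds hold for target-wise monotone $\varepsilon$-accurate learners.*

*(a) For all sufficiently large $N$ and all $c\ge N$, some class $\mathcal F_{\mathcal S}$ of size $N$ with $q=1$ requires $\Omega(\sqrt N/\varepsilon^2)$ examples for every $\varepsilon\le1/8$.*

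*(b) For every $\delta\in(0,1)$ there is $q$ such that, for all sufficiently large $c$, some class $\mathcal F_{\mathcal S}$ of size at most $c^q$ requires $\Omega_\delta(c^{1-\delta}/\varepsilon^2)$ examples for every $\varepsilon\le1/(8q)$.*

*Proof.* For (a), take $N$ singletons, so that $g_{\mathcal S}$ is an OR. For (b), take Sherstov's formula on $v=\lfloor(c-q)/2\rfloor$ variables. Use one target for each of the $2v$ literals, and $q$ further targets to pad every term to size $q$. Substituting the literals, and the constant $1$ for the other targets, recovers the formula from $g_{\mathcal S}$. This substitution is affine, so $\widetilde{\deg}(g_{\mathcal S})=\Omega_\delta(c^{1-\delta})$. □

Part (a) matches Theorem 4.6 up to logarithms. Part (b) matches Theorem 4.4 up to logarithms and the factor $c^\delta$. On the same classes ERM needs only $O_\delta(\ln c/\varepsilon^2)$ examples.

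Both exactness and the normalization by the range matter for these lower bounds.

**Proposition 5.5.** *Let $|\mathcal F|=N\ge2$ and let Assumption 4.1 hold.*

*(a) For $0<\tau\le\varepsilon$, some $\varepsilon$-accurate learner with $O(\ln^2N\,\ln^2(N/\tau)/\varepsilon^2)$ examples satisfies (1) with $\tau$ in place of $0$.*

*(b) If $\mathcal Z=[0,1]^c$ and every $\ell_j$ takes values in $[0,1/c]$, some target-wise monotone $\varepsilon$-accurate learner uses $O(\ln^4(N/\varepsilon)/\varepsilon^4)$ examples.*

## 6. Discussion

The lower bound has a short explanation. Suppose all hypotheses are equally good on target $j$. A monotone learner must then ignore $z_j$, since otherwise a slight change of distribution would make that control harmful. An interaction among $k$ controls must therefore vanish to order $k$ as the signal strength $t$ tends to zero. With $n$ examples, orders far above $nt^2$ contribute almost nothing. The learner thus behaves like a polynomial of degree about $nt^2$ in the requirement.

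Three questions remain open. We do not know the exact sample complexity between the two regimes of Corollary 5.4. We have no polynomial lower bound when $\mathcal Z$ is the simplex. Finally, our results are statistical: the learners keep held-out data at test time, and we do not claim that they are computationally efficient.

## 7. Conclusion

For weighted losses of bounded range, the direction in which a learner's expected test risks respond to its controls can be guaranteed exactly, for every distribution, at a rate $1/\sqrt n$ up to logarithms. For sparse recommendation, this guarantee can cost a number of examples nearly linear in the number of task targets, where accuracy alone costs a logarithmic number.

# A. Appendix

## A.1. Appendix Outline

Section A.2 lists the classical tools that we use. Section A.3 proves Proposition 4.2, Lemma 4.3, Theorem 4.4 and Theorem 4.6. Section B proves Theorem 5.3 and Proposition 5.5.

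## A.2. Preliminaries

**Lemma A.1** (Kiefer & Wolfowitz, 1960). *If $\phi_1,\dots,\phi_N$ span $\mathbb R^r$, there is a probability vector $\pi$ such that $V=\sum_h\pi_h\phi_h\phi_h^\top$ is invertible and $\phi_h^\top V^{-1}\phi_h\le r$ for all $h$.*

**Lemma A.2** (Bernstein; see Trefethen, 2013, Chapter 8). *Let $E_a$ be the closed region bounded by the ellipse with foci $\pm1$ and semi-axes $\cosh a$ and $\sinh a$.*

*(a) A polynomial of degree at most $d$ that is bounded by $M$ on $[-1,1]$ is bounded by $Me^{ad}$ on $E_a$. In particular, its modulus at $s\in\mathbb C$ is at most $Me^{d|s|}$.*

*(b) If a function is holomorphic and bounded by $M$ on $E_a$, its $k$-th Chebyshev coefficient has modulus at most $2Me^{-ak}$. Hence its Chebyshev truncation of degree $d$ has error at most $(4M/a)e^{-ad/2}$ on $E_{a/2}$.*

**Lemma A.3** (Polarization; see Dineen, 1999, Chapter 1). *A symmetric $k$-linear form $A$ on a normed space satisfies*
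$$|A(v_1,\dots,v_k)|\le e^k\sup_{\|v\|\le1}|A(v,\dots,v)|\ \prod_{i=1}^k\|v_i\|.$$

## A.3. General Bounds for Monotone Controllable Learning

### A.3.1. Proof of Proposition 4.2

Let an example be a sign $s$, and let $\ell(f^{(2)},s)-\ell(f^{(1)},s)=(1/2,s/2)$. Take $\mathbb Es=t=1/(2\sqrt n)$ and $z_1=1/(2n)$. At $z_2=0$, ERM returns $f^{(1)}$. At $z_2=1$, it returns $f^{(2)}$ on the event $E=\{\sum_is_i<0\}$.

Let $\mathbb P_t$ be the law of $n$ signs of mean $t$. We have $\mathbb P_0(E)\ge1/4$. By Cauchy–Schwarz, $\mathbb P_0(E)^2\le(1-t^2)^{-n}\,\mathbb P_t(E)\le\frac43\mathbb P_t(E)$. So $\bar R_2$ increases by at least $\frac3{64}\cdot\frac t2\ge\frac1{100\sqrt n}$. □

### A.3.2. Proof of Lemma 4.3

Let $p(z)$ be the law of $\mathcal A(D,z)$, and put $u=B(z-z')$. The left side of (1) equals
$$\langle u,p(z)-p(z')\rangle=(1-\beta)\int_0^1\langle u,\nabla Q(Bz'+su)u\rangle\,ds-\frac\beta{4N}\sum_h(u_h-\bar u)^2.$$
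By the convexity of $\mathcal Z$ and (2), the first term is at most $\beta\|u\|_\infty^2/(8N)$. Since $u_1=0$, we have $\sum_h(u_h-\bar u)^2\ge\|u\|_\infty^2/2$. The total is therefore nonpositive. □

### A.3.3. Proof of Theorem 4.4

**Proof Sketch**: We build a sampler whose law is a polynomial in $\theta=Bz$. We show that this polynomial is exponentially close to a Gibbs distribution on a neighborhood of $B\mathcal Z$. Closeness on a neighborhood gives closeness of derivatives, and Lemma 4.3 applies.

For a large absolute constant $C_0$, set
$$k=\lceil C_0L\rceil,\quad\eta=\Big\lceil\frac{4\ln N}\varepsilon\Big\rceil,\quad\gamma=\frac1{8\sqrt c\,\eta},\quad m_0=128c\eta^2k,\quad\lambda=4k\eta^2,\quad\beta=\frac\varepsilon4.$$
Let $\Gamma_h(\theta)=e^{-\eta\theta_h}/\sum_ge^{-\eta\theta_g}$. We use the standard facts
$$\langle\Gamma(\theta),\theta\rangle\le\min_h\theta_h+\frac{\ln N}\eta,\qquad\langle u,\nabla\Gamma(\theta)u\rangle=-\eta\operatorname{Var}_{h\sim\Gamma(\theta)}(u_h)\le0.\tag{3}$$

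**Step 1: the sampler.** To *toss coin $h$*, take a fresh example $\xi$ and output $Y\in\{\pm2\}$ with conditional mean $(X(\xi)z)_h$. Then $\Pr(Y=\pm2)=1/2\pm\theta_h/4$ with $\theta=Bz$. The sampler has three stages.

1. Average $X(\xi)$ over $m_0$ examples to obtain $\hat B$, and let $E$ be its column space. Let $\phi_h$ be the rows of a matrix whose columns form a basis of $E$. Take $\pi$ and $V$ from Lemma A.1, and put $K(h,g)=\phi_h^\top V^{-1}\phi_g$. If $E=\{0\}$, take $K=0$ and any $\pi$.

2. For $i\le m_0$, draw $g_i\sim\pi$ and toss coin $g_i$ to obtain $Y_i$. Put $\hat\theta_h=m_0^{-1}\sum_iK(h,g_i)Y_i$.

3. Repeat the following at most $120k$ times. Draw $h\sim\Gamma(\hat\theta)$ and $M\sim\mathrm{Poisson}(\lambda)$. Toss coin $h$ a further $M$ times, with results $Y'_i$, and form
$$W=e^{\eta\hat\theta_h}\prod_{i=1}^M(1-\eta Y'_i/\lambda)\ge0.$$
With probability $\min\{1,W/e^3\}$, stop and return $h$.

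If some $M$ exceeds $2\lambda$, or if no round accepts, the sampler returns $1$ instead. The product $W$ is the Poisson estimator of an exponential (see Beskos et al., 2006).

The sampler tosses at most $m=m_0+240k\lambda$ coins, and it uses $z$ only through them. For any $\theta\in[-2,2]^N$, let $Q(\theta)$ be its output law when stage 1 uses $P$ and the coins have means $\theta$. The probability of any sequence of tosses contains one affine factor per toss. So $Q$ is a polynomial map that does not depend on $z$, and the actual output law is $Q(Bz)$.

**Step 2: the estimate $\hat\theta$.** Fix $z\in\mathcal Z$ and $\theta$ with $\|\theta-Bz\|_\infty\le\gamma$. By Hoeffding's inequality, $\|\hat Bz-Bz\|_\infty\le\gamma$ except with probability $2Ne^{-k}$. In that case $\theta$ is within $2\gamma$ of $E$.

Lemma A.1 gives $\sum_g\pi_gK(h,g)^2\le c$ and $|K(h,g)|\le c$. The linear map $(\Pi v)_h=\sum_g\pi_gK(h,g)v_g$ fixes $E$ pointwise and has norm at most $\sqrt c$ on $\ell_\infty$. Therefore
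$$\|\Pi\theta-\theta\|_\infty\le(1+\sqrt c)\,2\gamma\le\frac1{2\eta}.$$
Given $\hat B$, the terms $K(h,g_i)Y_i$ have mean $(\Pi\theta)_h$, variance at most $4c$ and modulus at most $2c$. Bernstein's inequality gives $\|\hat\theta-\Pi\theta\|_\infty\le1/(2\eta)$ except with probability $2N\exp(-m_0/(40c\eta^2))$. Thus, with probability at least $1-4Ne^{-k}$,
$$\|\hat\theta-\theta\|_\infty\le1/\eta.\tag{4}$$

**Step 3: rejection.** Condition on a value of $\hat\theta$ satisfying (4), and ignore the cap on $M$ for now. The Poisson generating function gives
$$\mathbb E[W\mid h]=e^{\eta(\hat\theta_h-\theta_h)}\ge e^{-1}.$$
Since $(1-x)^k\le1-kx+k^2x^2$ for $|kx|\le1$, it also gives
$$\mathbb E[W^k\mid h]\le\exp\big(k\eta(\hat\theta_h-\theta_h)+4k^2\eta^2/\lambda\big)\le e^{2k}.$$
Hence truncating $W/e^3$ at $1$ lowers its conditional mean by at most $\mathbb E[(W/e^3)^k\mid h]\le e^{-k}$.

The probability that a round returns $h$ is therefore $\Gamma_h(\hat\theta)e^{\eta(\hat\theta_h-\theta_h)-3}$ times a factor in $[1-e^{4-k},1]$. The first expression is proportional to $\Gamma_h(\theta)$. So, conditionally on acceptance, the output is within $2e^{4-k}$ of $\Gamma(\theta)$ in $\ell_1$.

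Each round accepts with probability at least $e^{-4}/2>1/120$, so all rounds reject with probability at most $e^{-k}$. Some $M$ exceeds $2\lambda$ with probability at most $120k\,e^{-\lambda/3}$. Adding these errors to that of Step 2, we obtain for large $C_0$
$$\|Q(\theta)-\Gamma(\theta)\|_1\le e^{-k/2}\qquad\text{whenever }\operatorname{dist}_\infty(\theta,B\mathcal Z)\le\gamma.\tag{5}$$

**Step 4: derivatives.** Fix $\theta\in B\mathcal Z$ and $\|u\|_\infty\le1$, and put $\psi(s)=\langle u,(Q-\Gamma)(\theta+su)\rangle$.

Let the $i$-th toss use its own mean vector $\theta+s_iu$. The expectation of $u_h$ at the output $h$ is then affine in each $s_i$ and bounded by $1$ on $[-1,1]^m$. Its mixed second derivatives are thus bounded by $1$ on that cube. So $Q$ contributes at most $m^2$ to $|\psi''(s)|$ for $|s|\le1$. The contribution of $\Gamma$ is $\eta^2$ times a third central moment of $u_h$, so it is at most $2\eta^2$. Hence $|\psi''|\le3m^2$.

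Take $s=e^{-k/4}$, which is at most $\gamma$ for large $C_0$. By (5) and Taylor's formula,
$$|\psi'(0)|\le\frac{|\psi(s)-\psi(-s)|}{2s}+\frac32m^2s\le3m^2e^{-k/4}\le\frac\beta{8N}.$$
The last step holds for large $C_0$ because $m$ is polynomial in $c$, $k$ and $1/\varepsilon$. Together with (3), this proves (2).

The learner runs the sampler with probability $1-\beta$ and otherwise draws from $\nu(X(\xi)z)$. It is monotone by Lemma 4.3. By (3) and (5), its excess risk is at most $\varepsilon/4+e^{-k/2}+\beta\le\varepsilon$. It needs $m_0+m=O((c+k)k\eta^2)$ examples. □

### A.3.4. Proof of Theorem 4.6

**Proof Sketch**: We approximate a smooth, nearly monotone selection rule by a polynomial of degree about $\sqrt N/\varepsilon$. The approximation holds on a *complex* neighborhood of the cube. This forces the unbiased estimator of the polynomial to be almost nonnegative on every dataset. Mixing with $\nu$ then repairs both positivity and monotonicity.

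Let $p$ be a real polynomial on $\mathbb R^N$ of degree at most $n$. There is a unique symmetric function $U_p(x_1,\dots,x_n)$ that is affine in each argument and satisfies $U_p(x,\dots,x)=p(x)$. This is the U-statistic of $p$ (Hoeffding, 1948). It is linear in $p$, and $\mathbb EU_p=p(\theta)$ for independent arguments of mean $\theta$.

**Lemma A.4.** *Let $p$ have degree at most $d$, with $|p|\le2$ on $[-2,2]^N$. Let $0<\rho\le1$ and $n\ge10^6d\ln(2N)/\rho$. Let $x_1,\dots,x_n\in[-1,1]^N$ have average $\bar x$. If $|p(\bar x+w)|\le M$ for all $w\in\mathbb C^N$ with $\|w\|_\infty\le\rho$, then*
$$|U_p(x_1,\dots,x_n)-p(\bar x)|\le M/7+3\cdot8^{-d\rho}.$$

*Proof.* Write $p(\bar x+v)=p(\bar x)+\sum_{k=1}^dA_k(v,\dots,v)$ with symmetric $k$-linear forms $A_k$. For real $v$ with $\|v\|_\infty\le1$, Cauchy's estimate gives
$$|A_k(v,\dots,v)|\le\min\{M\rho^{-k},\ 2(ed/k)^k\}.\tag{6}$$
The first bound uses the circle of radius $\rho$. The second uses the circle of radius $k/d$ and Lemma A.2(a).

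By uniqueness, $U_p-p(\bar x)$ is the sum over $k$ of the average of $A_k(x_{i_1}-\bar x,\dots,x_{i_k}-\bar x)$ over distinct indices. Fix $k$, and put $b=\lfloor n/k\rfloor\ge n/(2k)$. Take the first $k$ blocks of length $b$ in a uniformly random permutation of $[n]$. Let $v_l$ be the mean of $x_i-\bar x$ over block $l$. By multilinearity, the $k$-th average equals $\mathbb EA_k(v_1,\dots,v_k)$.

Fix $\kappa>0$. Choose $r$ of the blocks, with a coordinate $h_l$ and a sign for each, and let $T=\kappa\sum_l\pm v_{l,h_l}$ over the chosen blocks. This variable has mean zero, and it is a sum of $rb$ terms of modulus at most $2\kappa/b$. Reveal these terms' indices one at a time. Exchanging two indices changes at most two terms, so each Doob martingale increment has range at most $8\kappa/b$. Hoeffding's lemma gives $\mathbb Ee^T\le e^{8r\kappa^2/b}$.

Put $t=\sqrt{32\ln(2N)/b}$ and $\kappa=bt/16$. Since $\kappa t\ge1$,
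$$\|v_l\|_\infty\le t\Big(1+e^{-\kappa t}\sum_{h,\pm}e^{\pm\kappa v_{l,h}}\Big).$$
Multiply these inequalities, expand, and apply the exponential bound to each term. This yields
$$\mathbb E\prod_{l=1}^k\|v_l\|_\infty\le t^k\big(1+2Ne^{-\kappa t+8\kappa^2/b}\big)^k=(2t)^k\le\Big(16\sqrt{k\ln(2N)/n}\Big)^k.$$

Now apply Lemma A.3 with (6), noting that $16e^2\sqrt{d\ln(2N)/(\rho n)}\le1/8$. For $k\le d\rho$, the first bound in (6) gives $|\mathbb EA_k(v_1,\dots,v_k)|\le M8^{-k}$. For $k>d\rho$, the second gives $2\cdot8^{-k}$. Summing over $k$ proves the lemma. □

The next lemma is a polynomial version of a product construction of Ingham (1934).

**Lemma A.5.** *Let $Y\ge1$, let $I$ be the least integer with $3^I\ge3\sqrt{8Y}$, and let $0<\alpha\le1/(25I)$. There is a real polynomial $r$ of degree $O(I\sqrt Y)$ with $r(0)=1$ and $|r|\le1/2$ on*
$$\Sigma=\{y\in\mathbb C:1/2\le|y|\le Y,\ |\arg y|\le\alpha\}.$$

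*Proof.* Write $y=4Y\sin^2\vartheta$. For odd $d$, the function $r_d=\sin(d\vartheta)/(d\sin\vartheta)$ is a real polynomial in $y$ of degree $(d-1)/2$, and it equals $1$ at $y=0$. Put
$$r=\prod_{i=1}^I(r_{3^i})^{3^{I-i}},$$
which has degree at most $I3^I/2$.

For $y\in\Sigma$, choose $\vartheta=\arcsin\sqrt{y/(4Y)}$ and put $x=|\sin\vartheta|\in[(8Y)^{-1/2},1/2]$. Since $|\arcsin'|\le2$ on the disc of radius $1/2$, we have $|\operatorname{Im}\vartheta|\le\alpha x$. The function $r_d$ is also an average of exponentials $e^{2\mathrm il\vartheta}$ with $2|l|<d$. Hence
$$|r_d|\le e^{d\alpha x}\min\{1,1/(dx)\}.$$
Let $i$ be the least integer with $3^ix\ge3$. Then $1\le i\le I$ and $3^Ix<9\cdot3^{I-i}$. Therefore
$$|r(y)|\le e^{I3^I\alpha x}\,3^{-3^{I-i}}\le(e^{9I\alpha}/3)^{3^{I-i}}\le1/2.\qquad\square$$

To prove the theorem, set
$$m=\lceil C_0\ln(N/\varepsilon)\rceil,\quad\eta=\frac{4m}\varepsilon,\quad\alpha=\frac1{100m},\quad\rho=\frac\alpha{4\eta},\quad\tau=e^{-m/4},\quad\beta=\frac\varepsilon4.$$
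Call a quantity *negligible* if its modulus is at most $(2/3)^m$ times a fixed polynomial in $N$, $m$ and $1/\varepsilon$. For large $C_0$, each negligible quantity below is at most $\tau$, and $\tau$ times each fixed polynomial below is at most $1$.

**Step 1: a smooth selection rule.** Define
$$s(x)=\frac1{1+e^{-\eta x}},\qquad y(\lambda,\theta)=1+\sum_hs(\lambda-\theta_h),\qquad\Phi_h(\theta)=m\int_{-3}^3\frac{s'(\lambda-\theta_h)}{y(\lambda,\theta)^{m+1}}\,d\lambda.$$
Direct integration gives
$$\sum_h\Phi_h(\theta)=y(-3,\theta)^{-m}-y(3,\theta)^{-m}.\tag{7}$$
For $\theta\in[-2,2]^N$, the $\Phi_h$ are thus nonnegative with sum at most $1$.

The rule is accurate. Let $\theta_*=\min_h\theta_h$, and suppose $\theta_h\ge\theta_*+\varepsilon/4$. Split the integral at $\lambda=\theta_*$, beyond which $y\ge3/2$. This gives
$$\Phi_h(\theta)\le m\,s(-\varepsilon/4)+m(2/3)^m\le\tau.\tag{8}$$

The rule is also nearly monotone. Abbreviate $s'_h=s'(\lambda-\theta_h)$, and put $w_{hg}=m(m+1)\int_{-3}^3s'_hs'_g\,y^{-m-2}d\lambda\ge0$. Differentiate $\Phi_h$ and integrate the term containing $s''$ by parts. For $\|u\|_\infty\le1$, this gives
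$$\langle u,\nabla\Phi(\theta)u\rangle=-\frac12\sum_{h,g}w_{hg}(u_h-u_g)^2-m\sum_hu_h^2\Big[s'_h\,y^{-m-1}\Big]_{\lambda=-3}^{\lambda=3}\le Nm\eta e^{-\eta}\le\tau.\tag{9}$$

**Step 2: complex arguments.** In the strip $|\operatorname{Im}x|\le\pi/(2\eta)$ we have $\operatorname{Re}e^{-\eta x}\ge0$. So $|s|$, $|1-s|$ and $|1-2s|$ are at most $1$ there. The logarithmic derivatives of $s$ and $s'$ are $\eta(1-s)$ and $\eta(1-2s)$. Moving a real argument by a complex number of modulus at most $\rho$ therefore multiplies $s$ and $s'$ by factors within $\alpha/3$ of $1$.

Let $\Omega$ be the set of points $\theta+w$ with $\theta\in[-2,2]^N$, $w\in\mathbb C^N$ and $\|w\|_\infty\le\rho$. At such a point,
$$\Big|\frac{y(\lambda,\theta+w)}{y(\lambda,\theta)}-1\Big|\le\frac\alpha3,\qquad|\Phi_h(\theta+w)|\le2\Phi_h(\theta).\tag{10}$$
On $\Omega$ we also have $|y(-3,\cdot)-1|\le2Ne^{-\eta}$ and $|y(3,\cdot)|\ge3/2$. By (7), $1-\sum_h\Phi_h$ is negligible on $\Omega$.

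**Step 3: polynomial approximation.** Put $a=1/(5\eta)$. The region $6E_a$ lies in the strip above, and $6E_{a/2}$ contains every point within $\rho$ of $[-5,5]$. By Lemma A.2(b), there are real polynomials $\tilde s$ and $\tilde s_1$ of degree $O(\eta m)$ that are within $e^{-m}$ of $s$ and $s'$ at all these points.

Put $\tilde y=1+\sum_h\tilde s(\lambda-\theta_h)$, and take $r$ from Lemma A.5 with $Y=2(N+1)$. This is allowed because $I\le m$. Since $Ne^{-m}\le\alpha/6$, the first bound in (10) shows that $\tilde y\in\Sigma$ throughout $\Omega$, for $|\lambda|\le3$.

The polynomial $\iota(y)=(1-r(y)^m)/y$ is within $2^{1-m}$ of $1/y$ on $\Sigma$. So on $\Omega$, the numbers $\iota(\tilde y)$ and $1/y(\lambda,\cdot)$ differ negligibly, and both have modulus at most $1+\alpha$. Their $(m+1)$-th powers therefore differ negligibly too. Define
$$\tilde Q_h(\theta)=m\int_{-3}^3\tilde s_1(\lambda-\theta_h)\,\iota(\tilde y)^{m+1}d\lambda,\qquad Q_h=\tilde Q_h+\frac1N\Big(1-\sum_g\tilde Q_g\Big).$$
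These are real polynomials with $\sum_hQ_h=1$, and
$$|Q_h-\Phi_h|\le\tau\quad\text{on }\Omega.\tag{11}$$
Their degrees are at most some $d=O(\sqrt N\,\eta m^4)$, which we may take to satisfy $d\rho\ge m$.

**Step 4: the learner.** Take
$$n=\lceil10^6d\ln(2N)/\rho\rceil=O\big(\sqrt N\,m^8/\varepsilon^2\big).$$
Given $D$ and $z$, put $x_i=X(\xi_i)z$. The learner outputs $f^{(h)}$ with probability
$$(1-\beta)\,U_{Q_h}(x_1,\dots,x_n)+\beta\,\nu_h(x_1).\tag{12}$$
These numbers sum to $1$, by the linearity of $U$.

They are also nonnegative. By (10) and (11), Lemma A.4 applies to $Q_h$ with $M=2\Phi_h(\bar x)+\tau$. It gives
$$U_{Q_h}\ge\Phi_h(\bar x)-\tau-\frac{2\Phi_h(\bar x)+\tau}7-3\cdot8^{-m}\ge-5\tau,$$
while $\beta\nu_h\ge\beta/(2N)\ge5\tau$. So (12) is a probability vector on every dataset. Its expectation is $(1-\beta)Q(Bz)+\beta\nu(Bz)$.

For $\theta\in B\mathcal Z$ and $\|u\|_\infty\le1$, Cauchy's estimate applied to (11), together with (9), gives
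$$\langle u,\nabla Q(\theta)u\rangle\le\tau+N\tau/\rho\le\beta/(8N).$$
The learner is therefore monotone by Lemma 4.3. By (8) and (11), its excess risk is at most $\varepsilon/4+2N\tau+\beta\le\varepsilon$. □

# B. Bounds for Typical Controllable Learning Methods

## B.1. Proof of Theorem 5.3

**Proof Sketch**: The output law is a polynomial in $P$. Monotonicity forces it to ignore $z_j$ on a subspace of distributions. Along a line that meets all these subspaces, its $k$-th Taylor coefficient then has degree at most $k$ in $z$. Truncating the Taylor series approximates $g_{\mathcal S}$.

Restrict attention to the finite set $\Xi$ of examples $(x,s\mathbf 1)$ with $x\in\mathcal X$ and $s\in\{\pm1\}$. Let $\mathcal M$ be the affine space of signed measures on $\Xi$ of total mass $1$. Put $b_P(x)=P(x,\mathbf 1)-P(x,-\mathbf 1)$ and
$$G_{S,j}(P)=b_P(\star)\,\mathbf 1[j\in S]+b_P(S,j).$$
For a distribution $P$ we have $2qR_j(f^S)=P(s=1)-G_{S,j}(P)$. The numbers $b_P(S,j)$ can be varied freely in $\mathcal M$. So the $Nc$ functions $G_{S,j}$ extend to a system of affine coordinates on $\mathcal M$.

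Let $p_S(z,P)$ be the probability that the learner outputs $f^S$. It is a sum over datasets in $\Xi^n$, weighted by $\prod_iP(\xi_i)$. It therefore extends to a polynomial on $\mathcal M$.

**Step 1: an indifferent target has no influence.** Let $\mathcal M_j=\{P\in\mathcal M:G_{S,j}(P)=0\text{ for all }S\}$. Fix $z\in\{0,1\}^c$ with $z_j=0$, and put $\Delta_S(P)=p_S(z+e_j,P)-p_S(z,P)$. Since $\sum_S\Delta_S=0$, target-wise monotonicity says that
$$\sum_SG_{S,j}(P)\,\Delta_S(P)\ge0\qquad\text{for every distribution }P.$$
At a distribution of full support in $\mathcal M_j$, the left side is zero, so it has a local minimum in $\mathcal M$. Its partial derivative in the coordinate $G_{S,j}$ at that point is $\Delta_S(P)$, which must therefore vanish.

Such distributions form a relatively open subset of $\mathcal M_j$. This subset is nonempty, since it contains the uniform distribution. As $\Delta_S$ is a polynomial, it vanishes on all of $\mathcal M_j$.

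**Step 2: interactions vanish to high order.** On $\{0,1\}^c$, write
$$p_S(z,P)=\sum_{J\subseteq[c]}a_{S,J}(P)\prod_{j\in J}z_j.$$
For each $j\in J$, the coefficient $a_{S,J}$ is a signed sum of differences in the direction $e_j$. By Step 1, it vanishes on $\mathcal M_j$. So every monomial of $a_{S,J}$, in our affine coordinates, contains a variable $G_{S',j}$ for each $j\in J$.

Let $P_t$ be the distribution with $x=\star$ and $\mathbb Es=t$. All coordinates of $P_t$ are affine in $t$, and $G_{S',j}(P_t)=t\,\mathbf 1[j\in S']$. Hence $t^{|J|}$ divides $a_{S,J}(P_t)$. It follows that
$$\varphi(z,t):=\sum_Sp_S(z,P_t)\prod_{j\in S}z_j=\sum_{k=0}^nB_k(z)\,t^k,\qquad\deg B_k\le k+q.\tag{13}$$

**Step 3: high orders contribute little.** This step is the Parseval computation familiar from the low-degree likelihood ratio (Kunisky et al., 2019). Fix $z\in\{0,1\}^c$. Then $\varphi(z,t)$ is the mean of a $[0,1]$-valued function of $n$ independent signs of mean $t$, and that function does not depend on $t$. So $B_k(z)$ is the sum of its Fourier coefficients of order $k$. By Cauchy–Schwarz and Parseval's identity,
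$$|B_k(z)|\le\binom nk^{1/2}\le(en/k)^{k/2}.$$
Take $t=8q\varepsilon\le1$ and $K=\lceil4ent^2\rceil+3\ge4$. For $k>K$ we have $|B_k(z)|\,t^k\le2^{-k}$. Truncating (13) at $k=K$ thus changes $\varphi$ by at most $1/16$.

**Step 4: accuracy.** If $g_{\mathcal S}(z)=0$, then $\varphi(z,t)=0$.

Suppose $g_{\mathcal S}(z)=1$. Under $P_t$, the weighted risk of $f^S$ is a constant minus $\frac t{2q}\sum_{j\in S}z_j$. So every slate containing some $j$ with $z_j=0$ has excess risk at least $t/(2q)=4\varepsilon$. Accuracy then gives $\varphi(z,t)\ge3/4$.

The truncation of (13) is therefore within $1/4+1/16<1/3$ of $g_{\mathcal S}$ on $\{0,1\}^c$. Consequently
$$\widetilde{\deg}(g_{\mathcal S})\le K+q\le256e\,nq^2\varepsilon^2+q+4,$$
and $256e<700$. □

## B.2. Proof of Proposition 5.5

**(a)** Use the sampler of Section A.3.3 with $k=\lceil C_0\ln(N/\tau)\rceil$. Replace its first two stages by taking $\hat\theta$ to be the average of $X(\xi)z$ over $2\eta^2k$ examples. By Hoeffding's inequality, (4) holds for $\theta=Bz$ except with probability $2Ne^{-k}$. Step 3 of that proof then puts the output law within $e^{-k/2}\le\tau/4$ of $\Gamma(Bz)$ in $\ell_1$.

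By (3), the map $\Gamma$ is monotone and has excess risk at most $\varepsilon/4$. Since $\|B(z-z')\|_\infty\le2$, the left side of (1) is at most $\tau$. The excess risk is at most $\varepsilon/2$, and the sampler uses $O(\eta^2k^2)$ examples.

**(b)** Draw $c'=\lceil8\ln(2N)/\varepsilon^2\rceil$ targets uniformly with replacement, independently of $z$ and of the data. If target $j$ is drawn $n_j$ times, give it the loss $(cn_j/c')\,\ell_j$. The new problem satisfies Assumption 4.1 and has at most $c'$ targets with $n_j>0$. Apply Theorem 4.4 to these targets with accuracy $\varepsilon/2$.

Given the draw, the learner is monotone in each selected coordinate and ignores the others. It is therefore target-wise monotone. For fixed $z$, Hoeffding's maximal inequality bounds the expected largest difference between the new and original weighted risks by $\sqrt{\ln(2N)/(2c')}\le\varepsilon/4$. The excess risk is thus at most $\varepsilon$, and the sample size is $O(\ln^4(N/\varepsilon)/\varepsilon^4)$. □
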